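\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{^{\prime}}
\renewcommand{\b}[1]{\boldsymbol{#1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Conditional inference for the quadratic exponential\\
panel model: a short proof of consistency\\ and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Bartolucci \& Nigro
(2007) on the existence, consistency and asymptotic normality of their
conditional estimator for binary panel data. Exchanging the first two
responses of a subject shows that the information matrix is
nonsingular. A single identity for the score then gives the three
conclusions together. The limit theorems needed are the ordinary law
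of large numbers and central limit theorem. The argument also shows
that the original statement needs one exception, namely two time
occasions with an initial observation that is collinear, after
centring at one half, with the change in the covariates. We give a
counterexample in that case and prove the theorem, under its original
assumptions, in every other case.
\end{abstract}

\section{Introduction}
Persistence in a binary panel may arise because one outcome affects
the next ({\em state dependence}) or because subjects differ in
permanent, unobserved ways. In a static logit model the permanent
differences disappear on conditioning on each subject's {\em total
score}, the number of positive responses (Rasch, 1961; Andersen,
1970). This no longer works once a lagged response enters the model.
Chamberlain (1985) and Honor\'e \& Kyriazidou (2000) therefore
conditioned on finer events, comparing response configurations that
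differ by the exchange of two entries.

Bartolucci \& Nigro (2007), henceforth BN, took another route. They
replaced the dynamic logit model by a quadratic exponential model
(Cox, 1972) for which conditioning on the total score works again; a
related model is studied in Bartolucci \& Nigro (2010). The main
theorem of BN, their Theorem 2, says that under this model the
conditional maximum likelihood estimator exists in large samples, is
consistent and is asymptotically Normal. Its proof checks eight
conditions of Theorems 2.7 and 3.1 of Newey \& McFadden (1994). It
thereby depends on a uniform law of large numbers and on the convexity
lemma, by which pointwise convergence of random concave functions is
locally uniform.

Shorter general treatments of concave likelihoods are known. Hjort \&
Pollard (1993) obtain consistency and normality together, from the
convexity lemma and a lemma on the nearness of maximizers.
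Kuchibhotla (2018) uses the Banach fixed point theorem. Closest to the
present argument is that of Fahrmeir \& Kaufmann (1985), in the
tradition of Cram\'er (1946). They control the information matrix on
shrinking neighbourhoods, expand the log-likelihood to locate the
estimator, and then expand the score to find its distribution. Such
localization is also a standard tool in finite samples; see Lerasle \&
Roche (2026, Sec.~3.1). All these treatments require nonsingularity
of the information as an input, and at this point the proof of BN has
a gap (see Section 3.2).

In this paper, we prove the theorem without any general result on
extremum estimators. Nonsingularity follows from applying
Chamberlain's exchange to the sufficient statistic of BN. For the
rest, we maximize the likelihood over a small ball and use one
identity for the score twice: first to see that the maximizer is
interior, then to read off its distribution. This second part is a
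pared-down form of the classical localization argument, and its bound
on the information matrix is a familiar device (Newey \& McFadden,
1994, Lemma 4.3). The contribution is the resulting short and complete
proof, together with the exact range of validity of the theorem.

Section 2 recalls the model and the estimator. Section 3 states the
theorem and describes the exceptional case. Two variants are treated
in Section 4, and Section 5 concludes. The proofs are in the Appendix.

\section{The quadratic exponential model}
We describe one generic subject and add the index $i=1,\ldots,n$ only
when summing over the sample.

\subsection{Basic assumptions}
A subject has an unobserved real effect $\alpha$, covariates $\b
X=(\b x_1,\ldots,\b x_T)$ with $\b x_t\in\mathbb R^k$, a binary
initial observation $y_0$ and binary responses $\b
y=(y_1,\ldots,y_T)$, where $T\geq2$. With structural parameters
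$\bth=(\bbe\tr,\gamma)\tr\in\mathbb R^{k+1}$, the model in equation
(7) of BN may be written as
\begin{equation}\label{model}
p^*(\b y|\alpha,\b X,y_0)=\frac1\mu\prod_{t=1}^T\eta_t(y_{t-1},y_t),
\end{equation}
where $\mu$ is a normalizing constant and
\[
\eta_t(y_{t-1},y_t)=\exp[y_t(\alpha+\b x_t\tr\bbe)
+y_{t-1}(y_t-0.5)\gamma].
\]

The first theorem of BN relates (\ref{model}) to the dynamic logit
model. It is not needed for the main result, but we include it because
it too has a proof of a few lines.

\begin{theo}
Under (\ref{model}), and conditionally on $\alpha$, $\b X$ and $y_0$,
the logit of $y_t$ given $y_1,\ldots,y_{t-1}$ is
\begin{equation}\label{logit}
\alpha+\b x_t\tr\bbe+y_{t-1}\gamma+
\begin{cases}
\log[g_{t+1}(1)/g_{t+1}(0)]-0.5\gamma,& t<T,\\
0,& t=T.
\end{cases}
\end{equation}
Here $g_{t+1}$ involves no data other than\footnote{BN attach this
list of covariates to $g_t$; their construction gives it for
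$g_{t+1}$.} $\b x_{t+1},\ldots,\b x_T$, and the first-order Taylor
polynomial of $\log[g_{t+1}(1)/g_{t+1}(0)]$ at $\alpha=0$, $\bth=\b0$
is $0.5\gamma$. Furthermore:
\begin{enumerate}
\item[(i)] given $y_{t-1}$, the response $y_t$ is independent of the
earlier responses ($2\leq t\leq T$);
\item[(ii)] given $y_{t-1}$ and $y_{t+1}$, it is independent of all
the other responses ($2\leq t<T$).
\end{enumerate}
\end{theo}

\subsection{Conditional inference}
Put $\b d_t=\b x_t-\b x_1$ and $\b D=(\b d_2,\ldots,\b d_T)$. For a
configuration $\b z\in\{0,1\}^T$, with $z_0=y_0$, let
\[
\b u(\b z)=\begin{pmatrix}\sum_{t=2}^T z_t\b d_t\\[1mm]
\sum_{t=1}^T z_{t-1}(z_t-0.5)\end{pmatrix}.
\]
The product in (\ref{model}) equals $\exp[y_+(\alpha+\b
x_1\tr\bbe)+\b u(\b y)\tr\bth]$, where $y_+=y_1+\cdots+y_T$.
Conditioning on $y_+$ cancels the first term and leaves
\begin{equation}\label{cond}
p^*(\b y|\b D,y_0,y_+)=\frac{\exp[\b u(\b y)\tr\bth]}
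{\sum_{\b z:\,z_+=y_+}\exp[\b u(\b z)\tr\bth]}.
\end{equation}
Write $\b m(\bth)$ and $\b S(\bth)$ for the mean and the
variance-covariance matrix of $\b u$ under (\ref{cond}). They depend
on $(\b D,y_0,y_+)$ and are continuous in $\bth$.

The estimator $\hat{\bth}$ maximizes $\ell^*(\bth)=\sum_i\log p^*(\b
y_i|\b D_i,y_{i0},y_{i+})$ over $\mathbb R^{k+1}$. Differentiating
the finite sums in (\ref{cond}) shows that $\ell^*$ has gradient $\b
s(\bth)$ and Hessian $-\b J(\bth)$, where
\[
\b s(\bth)=\sum_i[\b u_i(\b y_i)-\b m_i(\bth)],\qquad
\b J(\bth)=\sum_i\b S_i(\bth).
\]
In particular, $\ell^*$ is concave.

\section{Asymptotic properties of the estimator}
As in BN, the subjects are independent and identically distributed.
The joint distribution of $(\alpha,\b X,y_0)$ is left unspecified, and
$\b y$ follows (\ref{model}) with $\bth=\bth_0$. Expectation under
this law is denoted by $E_0$, and $\b I_0=E_0[\b S(\bth_0)]$.

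\subsection{Main result}
Call the design {\em degenerate} if
\begin{equation}\label{deg}
T=2\quad\mbox{and}\quad y_0-0.5=\b d_2\tr\b\delta\ \mbox{ almost
surely, for some fixed }\b\delta\in\mathbb R^k.
\end{equation}
Thus no design with $T\geq3$ is degenerate.

\begin{theo}
Let $T\geq2$ and let $E_0(\b D\b D\tr)$ be finite and nonsingular.
Unless the design is degenerate, $\b I_0$ is positive definite and, as
$n\to\infty$:
\begin{itemize}
\item (Existence) with probability tending to 1, $\ell^*$ has exactly
one maximizer $\hat{\bth}$;
\item (Consistency) $\hat{\bth}\stackrel{p}{\to}\bth_0$;
\item (Normality) $\sqrt n(\hat{\bth}-\bth_0)\stackrel{d}{\to}
N(\b0,\b I_0^{-1})$.
\end{itemize}
\end{theo}

The proof also gives $\b J(\hat{\bth})/n\stackrel{p}{\to}\b I_0$,
which justifies the standard errors and confidence intervals proposed
by BN.

\subsection{The degenerate design}
BN do not exclude (\ref{deg}). They derive nonsingularity from the
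assertion that the $T$-dimensional vector formed by $y_2,\ldots,y_T$
and the last entry of $\b u(\b y)$ has a positive definite
conditional variance whenever $0<y_+<T$. However, only $T$
configurations have total score 1, and only $T$ have total score
$T-1$, so at these scores the rank is at most $T-1$. For $T=2$ and
$T=3$ there are no other informative scores. By Theorem 2 their
conclusion nevertheless holds outside (\ref{deg}). The next result
shows what happens under (\ref{deg}).

\begin{prop}
Let $E_0(\b D\b D\tr)$ be finite and nonsingular and let (\ref{deg})
hold. Then $\b I_0$ is singular and $\ell^*$ depends on $\bth$ only
through $\b\psi=\bbe-\gamma\b\delta$. With probability tending to 1,
the maximizers of $\ell^*$ form a line $\{\bth:\b\psi=\hat{\b\psi}\}$.
Moreover, $\sqrt n(\hat{\b\psi}-\b\psi_0)\stackrel{d}{\to}N(\b0,\b
K^{-1})$, where $\b\psi_0=\bbe_0-\gamma_0\b\delta$ and $\b K$ is the
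leading $k\times k$ block of $\b I_0$.
\end{prop}

No rule for choosing among the maximizers can rescue the unrestricted
statement. Take $T=2$, a single time dummy ($x_1=0$, $x_2=1$) and
$y_0=0$ for every subject, so that $E_0(\b D\b D\tr)=1$. Given
$\alpha$, the configurations $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ have
probabilities proportional to
\[
1,\qquad e^{\alpha-\gamma/2},\qquad e^{\alpha+\beta},\qquad
e^{2\alpha+\beta+\gamma/2}.
\]
In one population let $\beta=\gamma=0$, and let $\alpha=\pm\log3$ with
equal probabilities. In another let $\alpha=0$, $\beta=\log(3/5)$ and
$\gamma=2\log(5/3)$. In both, the four configurations are observed
with probabilities $5/16$, $3/16$, $3/16$, $5/16$. Hence no estimator
of $\bth$ is consistent in both.

\section{Possible extensions}
Steps 2 and 3 of the proof of Theorem 2 use only the form
(\ref{cond}), the square integrability of $\max_{\b z}\|\b u(\b z)\|$
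and the positive definiteness of $\b I_0$. For a variant of the model
it is therefore enough to recompute the exchange identity (\ref{swap})
of Step 1. In both variants below, the data are drawn from the variant
itself and $E_0(\b D\b D\tr)$ is finite and nonsingular.

In the improved approximation of BN (Sec.~3.3), with its expansion
point held fixed, the constant $0.5$ in $\eta_t$ becomes a known
function $q_t\in(0,1)$ of $\b x_t$. We then condition on $\b X$ in
place of $\b D$. The last entry of (\ref{swap}) becomes
$z_3-y_0+q_2-q_3$, which still varies with $z_3$, so the conclusions
of Theorem 2 hold for $T\geq3$.

With a second lag (BN, Sec.~6.1), we also condition on $y_{-1}$, and
$\b u(\b z)$ gains the entry $\sum_tz_{t-2}(z_t-0.5)$, where
$z_{-1}=y_{-1}$. For $T\geq4$ the exchange changes this entry by
$z_4-z_3+y_0-y_{-1}$. Varying first $z_4$ and then $z_3$ shows that
both lag coordinates of a null vector of $\b I_0$ vanish, so the
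conclusions of Theorem 2 hold for $T\geq4$.

\section{Conclusions}
The large-sample theory of the estimator of BN rests on two
identities, (\ref{swap}) and (\ref{score}) below. It needs no limiting
objective function, convexity lemma, uniform law of large numbers,
fixed point theorem or separate proof of consistency. With three or
more occasions, the rank condition of BN suffices. With two, one must
also rule out (\ref{deg}), which occurs, for instance, when all
subjects start in the same state and a time dummy is included. Like
the original theorem, these results concern data from the quadratic
exponential model, and they do not assert consistency under the
dynamic logit model.

\section*{Appendix}
Vectors carry the Euclidean norm and matrices the operator norm.

\bigskip\noindent{\sc Proof of Theorem 1.}
Let $G_{T+1}=1$ and
\[
G_t(z_{t-1})=\sum_{z_t,\ldots,z_T}\ \prod_{r=t}^T
\eta_r(z_{r-1},z_r),\qquad g_t(z)=e^{0.5z\gamma}G_t(z).
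\]
By (\ref{model}), the probability of $(y_1,\ldots,y_t)$ is
$\mu^{-1}G_{t+1}(y_t)\prod_{r\leq t}\eta_r(y_{r-1},y_r)$. The ratio of
its values at $y_t=1$ and $y_t=0$ gives (\ref{logit}), and hence (i).
Statement (ii) holds because $y_t$ enters (\ref{model}) only through
$\eta_t$ and $\eta_{t+1}$.

At $\alpha=0$, $\bth=\b0$, every summand of $G_t(z)$ equals 1. Hence
$G_t(1)=G_t(0)$ there, and the gradient of $\log G_t(z)$ in
$(\alpha,\bth)$ is the plain average of the gradients of the
exponents. The argument $z$ enters an exponent only through
$z(z_t-0.5)\gamma$, and $z_t-0.5$ averages to zero. So
$\log[G_t(1)/G_t(0)]=\log[g_t(1)/g_t(0)]-0.5\gamma$ vanishes at the
origin together with its gradient. \hfill$\Box$

\bigskip\noindent{\sc Proof of Theorem 2.}
Let $U=\max_{\b z}\|\b u(\b z)\|\leq\sum_t\|\b d_t\|+T/2$. Then
$E_0(U^2)<\infty$, and $\|\b m(\bth)\|\leq U$ and $\|\b S(\bth)\|\leq
U^2$ for every $\bth$. In particular, $\b I_0$ is finite.

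\medskip\noindent{\em Step 1: $\b I_0$ is positive definite.}
Suppose that $\b a\tr\b I_0\b a=0$, with $\b a=(\b b\tr,c)\tr$. This
number is the expected conditional variance of $\b a\tr\b u(\b y)$
given $(\b D,y_0,y_+)$. By (\ref{model}), every configuration has
positive probability given $(\b D,y_0)$. Hence, almost surely, $\b
a\tr\b u(\b z)$ takes the same value at any two configurations with
the same total score.

Exchange the first two responses. For $T\geq3$,
\begin{equation}\label{swap}
\b u(0,1,z_3,\ldots,z_T)-\b u(1,0,z_3,\ldots,z_T)
=\begin{pmatrix}\b d_2\\ z_3-y_0\end{pmatrix}.
\end{equation}
So $\b b\tr\b d_2+c(z_3-y_0)=0$ for both $z_3=0$ and $z_3=1$, and
$c=0$. For $T=2$, (\ref{swap}) holds with $0.5$ in place of $z_3$ on
the right. Then $c\neq0$ would give (\ref{deg}) with $\b\delta=\b
b/c$, so again $c=0$.

Now compare the configuration whose only 1 is at time $t$ with the one
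whose only 1 is at time 1. As $c=0$, this gives $\b b\tr\b d_t=0$
almost surely for every $t$. Thus $\b b\tr E_0(\b D\b D\tr)\b b=0$,
and $\b b=\b0$.

\medskip\noindent{\em Step 2: two limits.}
Given $(\b D,y_0,y_+)$, the vector $\b u(\b y)-\b m(\bth_0)$ has mean
$\b0$ and variance $\b S(\bth_0)$. By the central limit theorem,
\begin{equation}\label{clt}
\b s(\bth_0)/\sqrt n\stackrel{d}{\to}N(\b0,\b I_0).
\end{equation}
Let $B_n$ be the closed ball with centre $\bth_0$ and radius
$n^{-1/4}$, and let $\Delta_n=\max_{\bth\in B_n}\|\b J(\bth)/n-\b
I_0\|$. Then
\[
\Delta_n\leq\|\b J(\bth_0)/n-\b I_0\|
+\frac1n\sum_i\max_{\bth\in B_n}\|\b S_i(\bth)-\b S_i(\bth_0)\|.
\]
The first term tends to 0 in probability by the law of large numbers.
The second has mean $E_0[\max_{\bth\in B_n}\|\b S(\bth)-\b
S(\bth_0)\|]$, which tends to 0 by continuity and dominated
convergence, with bound $2U^2$. Hence $\Delta_n\stackrel{p}{\to}0$.

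\medskip\noindent{\em Step 3: existence, consistency and normality.}
Let $\lambda>0$ be the least eigenvalue of $\b I_0$. By Step 2, the
event
\begin{equation}\label{event}
\|\b s(\bth_0)\|<n^{3/4}(\lambda-\Delta_n)
\end{equation}
has probability tending to 1. We work on this event, on which
$\Delta_n<\lambda$. Let $\bth_0+\b h$ maximize $\ell^*$ over the
compact set $B_n$. By the fundamental theorem of calculus,
\begin{equation}\label{score}
\b s(\bth_0+\b h)=\b s(\bth_0)-n\b H\b h,\qquad
\b H=\frac1n\int_0^1\b J(\bth_0+\tau\b h)\,d\tau,
\end{equation}
and $\|\b H-\b I_0\|\leq\Delta_n$. Since $\ell^*(\bth_0+\tau\b h)$ is
maximized over $0\leq\tau\leq1$ at $\tau=1$, we have $\b h\tr\b
s(\bth_0+\b h)\geq0$. So (\ref{score}) gives
\[
n(\lambda-\Delta_n)\|\b h\|^2\leq n\,\b h\tr\b H\b h
\leq\b h\tr\b s(\bth_0)\leq\|\b h\|\,\|\b s(\bth_0)\|,
\]
and $\|\b h\|<n^{-1/4}$ by (\ref{event}). The point $\bth_0+\b h$ is
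therefore interior to $B_n$, and the score vanishes there. The Hessian
there is negative definite because $\Delta_n<\lambda$. A strict local
maximizer of a concave function is its only global maximizer, so
$\hat{\bth}=\bth_0+\b h$ exists and is unique. Now (\ref{score})
reads
\[
\sqrt n(\hat{\bth}-\bth_0)=\b H^{-1}\b s(\bth_0)/\sqrt n.
\]
Since $\|\b H-\b I_0\|\leq\Delta_n\stackrel{p}{\to}0$, normality
follows from (\ref{clt}) and Slutsky's lemma. Finally, $\hat{\bth}\in
B_n$ gives consistency, and also $\|\b J(\hat{\bth})/n-\b
I_0\|\leq\Delta_n$. \hfill$\Box$

\bigskip\noindent{\sc Proof of Proposition 1.}
For $T=2$, distribution (\ref{cond}) is a point mass unless $y_+=1$.
In that case it is determined by the log-odds
\[
[\b u(0,1)-\b u(1,0)]\tr\bth=\b d_2\tr\bbe+(0.5-y_0)\gamma
=\b d_2\tr\b\psi.
\]
So (\ref{cond}) is the same at $(\bbe,\gamma)$ as at $(\b\psi,0)$.
Also, $(\b\delta\tr,1)\tr$ is orthogonal to $\b u(0,1)-\b u(1,0)$ and
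is therefore a null vector of $\b I_0$. With $\gamma$ fixed at 0,
(\ref{cond}) is thus a correctly specified conditional model, with
true parameter $\b\psi_0$ and information $\b K$. The last paragraph
of Step 1 shows that $\b K$ is positive definite. Steps 2 and 3,
applied to $\b\psi\mapsto\ell^*(\b\psi,0)$, give the remaining
assertions. \hfill$\Box$

\section*{References}
{\small\begin{description}
\item Andersen, E. B. (1970): ``Asymptotic properties of conditional
maximum-likelihood estimators'', {\em Journal of the Royal Statistical
Society, B}, 32, 283--301.
\item Bartolucci, F. and Nigro, V. (2007): ``Approximate conditional
inference for panel logit models allowing for state dependence and
unobserved heterogeneity'', arXiv:math/0702774.
\item Bartolucci, F. and Nigro, V. (2010): ``A dynamic model for
binary panel data with unobserved heterogeneity admitting a
$\sqrt n$-consistent conditional estimator'', {\em Econometrica}, 78,
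719--733.
\item Chamberlain, G. (1985): ``Heterogeneity, omitted variable bias,
and duration dependence'', in {\em Longitudinal Analysis of Labor
Market Data}, Ed. Heckman J. J. and Singer B. Cambridge: Cambridge
University Press.
\item Cox, D. R. (1972): ``The analysis of multivariate binary data'',
{\em Applied Statistics}, 21, 113--120.
\item Cram\'er, H. (1946): {\em Mathematical Methods of Statistics}.
Princeton: Princeton University Press.
\item Fahrmeir, L. and Kaufmann, H. (1985): ``Consistency and
asymptotic normality of the maximum likelihood estimator in
generalized linear models'', {\em Annals of Statistics}, 13, 342--368.
\item Hjort, N. L. and Pollard, D. (1993): ``Asymptotics for
minimisers of convex processes'', preprint, posted in 2011 as
arXiv:1107.3806.
\item Honor\'e, B. E. and Kyriazidou, E. (2000): ``Panel data discrete
choice models with lagged dependent variables'', {\em Econometrica},
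68, 839--874.
\item Kuchibhotla, A. K. (2018): ``Deterministic inequalities for
smooth M-estimators'', arXiv:1809.05172.
\item Lerasle, M. and Roche, A. (2026): ``Finite sample behavior of
the maximum likelihood estimator in the Poisson model under Gaussian
design'', arXiv:2609.34757.
\item Newey, W. K. and McFadden, D. L. (1994): ``Large sample
estimation and hypothesis testing'', in {\em Handbook of
Econometrics}, Vol. 4, Ed. Engle R. F. and McFadden D. L. Amsterdam:
North-Holland.
\item Rasch, G. (1961): ``On general laws and the meaning of
measurement in psychology'', {\em Proceedings of the Fourth Berkeley
Symposium on Mathematical Statistics and Probability}, 4, 321--333.
\end{description}}

\end{document}
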